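\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mF}{\mathbb{F}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Entropies of sums and differences in cyclic groups:\\ two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe, Li and Madiman proved that $H(X+Y)\leq H(X-Y)$ for i.i.d.\ random variables in $\mZ/3\mZ$. We show that this inequality follows from one second derivative, and that equality holds exactly when two of the three probabilities agree. We also reprove their theorem that $H(X+Y)-H(X-Y)$ takes every real value for i.i.d.\ random variables in $\mZ$, replacing its numerical input by a five-point family in which both signs appear. Finally, we observe that $\mZ/4\mZ$ is the smallest cyclic group in which an i.i.d.\ pair can have $H(X+Y)>H(X-Y)$.
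\end{abstract}

\section{Introduction}

The Shannon entropy of a discrete random variable $X$ is
\[
H(X)=\sum_{n}\eta\big(\mP(X=n)\big),\qquad \eta(u)=-u\log u,
\]
where logarithms are natural and $\eta(0)=0$. Following Ruzsa \cite{Ruz09} and Tao \cite{Tao10}, one may view $H(X\pm Y)$, for i.i.d.\ $X,Y$ in an abelian group, as a counterpart of $\log|A\pm A|$ for a finite set $A$. Some sets have more sums than differences; these are the MSTD sets \cite{Nat07}. It is then natural to ask in which groups, and by how much, a sum can have more entropy than a difference.

Abbe, Li and Madiman \cite{ALM} answered this in two cases. In $\mZ/3\mZ$ the sum never has more entropy \cite[Theorem 1]{ALM}. This is the theorem behind their choice of kernel for ternary polar codes, and it is our main concern. In $\mZ$, the quantity $H(X+Y)-H(X-Y)$ can equal any real number \cite[Theorem 4]{ALM}, which extends a one-sided result of Lapidoth and Pete \cite{LP08}. We prove both theorems in full, using only one-variable calculus. We do not revisit the multiplicative bounds of \cite{ALM}. All references to \cite{ALM} are to its arXiv version.

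The original proof for $\mZ/3\mZ$ has three parts. Parseval's identity shows that the laws of $X+Y$ and $X-Y$ have the same Euclidean norm. A lemma, proved by implicit differentiation, describes how that norm varies along a level curve of the entropy. A geometric comparison of the curve with a circle then gives the result. The last two parts could be replaced by a theorem of Harremo\"es and Tops\o e \cite{HT01}: on a finite alphabet, entropy is maximized for a given Euclidean norm by a law with one large mass and all the others equal. That only moves the work into the extremal problem, whose solution by Berry and Sanders \cite{BS03} also differentiates along a constraint curve. We know of no other route in the literature.

Our proof needs no level curves, extremal problem or Fourier transform. It moves along straight lines from one constant vector to the two laws, and compares second derivatives term by term. The underlying principle, that two matching moments and an upper bound suffice to compare averages of a function with monotone second derivative, is classical; it is familiar from Bennett's inequality \cite{Ben62}.

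The original proof for $\mZ$ first finds a law of each sign and then amplifies. The positive sign comes from evaluating both entropies on Conway's eight-element MSTD set, and the negative sign from the theorem on $\mZ/3\mZ$. We keep the amplification step of \cite{ALM}, whose version for sets goes back at least to Stein \cite{Ste73}. What changes is the input: both signs come from a single term of one Taylor expansion, and no entropy has to be evaluated. Our family is a weighted form of the standard recipe for MSTD sets, which adds one point to a symmetric set \cite{Nat07}.

The note is arranged as follows. Section~\ref{sec:small} treats $\mZ/3\mZ$ and $\mZ/4\mZ$, and Section~\ref{sec:integers} treats $\mZ$; the two are independent. Section~\ref{sec:polar} records what the equality case means for polar codes.

\section{Comparing sums with differences}

\subsection{The smallest groups}\label{sec:small}

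We begin with the main theorem, to which we add the case of equality.

\begin{thm}\label{thm:Z3}
If $X,Y$ are i.i.d.\ in $\mZ/3\mZ$ with law $(a,b,c)$, then
\[
H(X+Y)\leq H(X-Y).
\]
Equality holds if and only if at least two of $a,b,c$ are equal.
\end{thm}

\begin{proof}
Put $s=ab+bc+ca$. If $s=0$, then $X$ is constant and the claims are trivial, so let $s>0$. The masses of $X-Y$ are $s+D,s,s$, where $s+D=a^2+b^2+c^2$. The masses of $X+Y$ are $a^2+2bc$, $b^2+2ca$, $c^2+2ab$. These equal $s+d_1$, $s+d_2$, $s+d_3$, where
\[
d_1=(a-b)(a-c),\qquad d_2=(b-c)(b-a),\qquad d_3=(c-a)(c-b).
\]
We have
\begin{equation}\label{eq:facts}
d_i\leq D,\qquad \sum_i d_i=D,\qquad \sum_i d_i^2=D^2.
\end{equation}
The first holds because $D-d_1=(b-c)^2$, and cyclically. The second holds because both laws have total mass $1$. The third follows by squaring the second, since with $V=(a-b)(b-c)(c-a)$,
\[
d_1d_2+d_2d_3+d_3d_1=V\cdot\big[(a-b)+(b-c)+(c-a)\big]=0.
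\]

Now consider the continuous function
\[
F(t)=\eta(s+tD)+2\eta(s)-\sum_i\eta(s+td_i),\qquad 0\leq t\leq 1.
\]
For $t<1$ every argument of $\eta$ is at least $(1-t)s>0$. By \eqref{eq:facts} and $\eta''(u)=-1/u$, we have $F(0)=F'(0)=0$ and
\begin{equation}\label{eq:second}
F''(t)=\sum_i d_i^2\left(\frac{1}{s+td_i}-\frac{1}{s+tD}\right)\geq 0.
\end{equation}
Hence $H(X-Y)-H(X+Y)=F(1)\geq0$.

Equality holds exactly when $F''$ vanishes on $(0,1)$, that is, when $d_i^2(D-d_i)=0$ for all $i$. Each of these three products equals $V^2$.
\end{proof}

The same computation, with the identity $3^2+4^2=5^2$ in place of \eqref{eq:facts}, gives the opposite sign in the next group.

\begin{prop}\label{prop:Z4}
If $X,Y$ are i.i.d.\ in $\mZ/4\mZ$ with law $\frac18(4,3,0,1)$, then $H(X+Y)>H(X-Y)$.
\end{prop}

\begin{proof}
The laws of $X+Y$ and $X-Y$ are $\frac1{32}(11,12,5,4)$ and $\frac1{32}(13,8,3,8)$. Put
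\[
g(u)=\eta(8+u)+\eta(8-u),\qquad G(t)=g(3t)+g(4t)-g(5t)-g(0).
\]
Then $G(1)=32\,[H(X+Y)-H(X-Y)]$ and $G(0)=G'(0)=0$. For $0<t\leq1$,
\[
\frac{G''(t)}{16}=\frac{9+16}{64-25t^2}-\frac{9}{64-9t^2}-\frac{16}{64-16t^2}>0.
\]
Hence $G(1)>0$.
\end{proof}

\begin{remark}
In \cite[Remark 3]{ALM} the least $m$ for which $\mZ/m\mZ$ carries an i.i.d.\ pair with $H(X+Y)>H(X-Y)$ is left open, with the bound $m\leq12$. Sums and differences coincide when $m\leq 2$, so Theorem~\ref{thm:Z3} and Proposition~\ref{prop:Z4} show that the answer is $4$.
\end{remark}

\subsection{Achievable values on the integers}\label{sec:integers}

We start from the symmetric set $\{0,1,4,5\}$, add the point $2$ with a small weight, and slightly change the weight of $5$. For $0<x\leq1/4$ and $|y|\leq x$, let $X,Y$ be i.i.d.\ on $\{0,1,\dots,5\}$ with law
\begin{equation}\label{eq:law}
\frac1W\,(1,\ 1,\ x,\ 0,\ 1,\ 1+y),\qquad W=4+x+y.
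\end{equation}
Write $\Delta(x,y)=H(X+Y)-H(X-Y)$.

\begin{lemma}\label{lem:five}
Uniformly for $0<x\leq 1/4$ and $|y|\leq x$,
\[
W^2\Delta(x,y)=2xy\log(1/x)+O(x^2).
\]
In particular, $\Delta(x,-x)<0<\Delta(x,x)$ for all sufficiently small $x$.
\end{lemma}

\begin{proof}
The table lists the masses of $X+Y$ and $X-Y$, multiplied by $W^2$ and grouped by their limit $\ell$ as $x\to0$. Subscripts give the values at which the masses sit, so an entry marked $\pm$ counts twice.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|l}
\ell & X+Y & X-Y\\ \hline
0 & [2x]_3,\ [2x(1+y)]_7 & [2x]_{\pm2}\\
1 & [1]_0,\ [1+2x]_2,\ [1]_8,\ [(1+y)^2]_{10} & [1+x+xy]_{\pm3},\ [1+y]_{\pm5}\\
2 & [2]_1,\ [2+x^2]_4,\ [2+2x+2y]_6,\ [2+2y]_9 & [2+x+y]_{\pm1},\ [2+y]_{\pm4}\\
4 & [4+2y]_5 & [4+2y+x^2+y^2]_0
\end{array}
\]
Both columns add up to $W^2$. Hence $W^2\Delta$ is the sum of $\eta$ over the $X+Y$ column minus its sum over the $X-Y$ column.

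In each row with $\ell>0$, the two sides have equally many entries. They also have the same total up to $O(x^2)$, namely $4+2x+2y$, $8+2x+4y$ and $4+2y$ respectively. Since $\eta(\ell+e)=\eta(\ell)+\eta'(\ell)e+O(e^2)$, these rows contribute $O(x^2)$. The first row contributes
\[
\eta\big(2x(1+y)\big)-\eta(2x)=-2xy\log(2x)-2x(1+y)\log(1+y),
\]
which is $2xy\log(1/x)+O(x^2)$.
\end{proof}

\begin{thm}\label{thm:Z}
For every $M\in\mR$ there are i.i.d.\ integer-valued random variables $X^*,Y^*$ of finite support, and hence of finite entropy, such that
\[
H(X^*+Y^*)-H(X^*-Y^*)=M.
\]
\end{thm}

\begin{proof}
Fix $x$ with $\Delta(x,-x)<0<\Delta(x,x)$, and take $k\geq1$ so large that $M/k$ lies between these two numbers. By continuity, $\Delta(x,y)=M/k$ for some $y\in[-x,x]$. Let $X_j,Y_j$, for $0\leq j<k$, all be independent with law \eqref{eq:law}, and put
\[
X^*=\sum_{j<k}11^jX_j,\qquad Y^*=\sum_{j<k}11^jY_j.
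\]
The digits $X_j+Y_j$ lie in $\{0,\dots,10\}$, and the digits $X_j-Y_j$ lie in $\{-5,\dots,5\}$. Each of these sets is a complete residue system modulo $11$, so $X^*\pm Y^*$ determines its $k$ independent digits. Thus $H(X^*\pm Y^*)=kH(X_0\pm Y_0)$, and the two entropies differ by $k\Delta(x,y)=M$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:five} gives an i.i.d.\ pair on five integers with $H(X+Y)>H(X-Y)$. This lowers the bound of eight points in \cite[Remark 2]{ALM}. We do not know whether five is the minimum.
\end{remark}

\section{Weighted sums and ternary polar codes}\label{sec:polar}

Consider an additive noise channel over $\mF_q$ with noise law $\mu$. The proposal of \cite{ALM} is to build Ar{\i}kan's polar codes \cite{Ari09} from the kernel
$\bigl[\begin{smallmatrix}1&0\\ \lambda&1\end{smallmatrix}\bigr]$,
with $\lambda$ chosen to maximize $H(U_1+\lambda U_2)$ for $U_1,U_2$ i.i.d.\ under $\mu$. Since $2=-1$ in $\mF_3$, Theorem~\ref{thm:Z3} identifies all the nonzero maximizers in the ternary case.

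\begin{corol}
Let $U_1,U_2$ be i.i.d.\ with law $\mu$ on $\mF_3$. Among $\lambda\in\{1,2\}$, the choice $\lambda=2$ always maximizes $H(U_1+\lambda U_2)$. It is the only maximizer if and only if $\mu(0),\mu(1),\mu(2)$ are pairwise distinct.
\end{corol}

\begin{remark}
This slightly corrects \cite[Corollary 1]{ALM}, where a tie is stated to occur only when $\mu(1)=\mu(2)$. For example, with $\mu=(\frac12,\frac12,0)$ both coefficients produce the masses $\frac12,\frac14,\frac14$.
\end{remark}

\end{document}
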